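# ON NONPARAMETRIC CONFIDENCE SEQUENCES

Claude

*Autonomous unpublished manuscript*

Confidence sets for the value of a density at a point are required here to cover at all sample sizes simultaneously, for every density with a given bound on its $k$th derivative. Sets are constructed whose expected Lebesgue measure, for every such density and at almost every point, has the fixed-sample order $n^{-k/(2k+1)}$, with no iterated logarithm. Along sample paths the optimal order is $(n^{-1}\log\log\log\log n)^{k/(2k+1)}$, and the best constant is found. Intervals cannot attain this last order. They can, however, adapt to extra smoothness, which is impossible when the sample size is fixed.

**1. Introduction.** When observations arrive one at a time, a confidence statement about an unknown function is likely to be revised many times, and one would like all of the revisions to be correct. Let $X_1,X_2,\ldots$ be i.i.d. with a density belonging to

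$$\mathscr F(k,M)=\Big\{f:\ f\ge0,\ \int f=1,\ \|f^{(k)}\|_\infty\le M\Big\},\tag{1}$$

where $k\ge1$ is an integer and the last condition means that $f^{(k-1)}$ is Lipschitz with constant $M$. The quantity of interest is $f(x)$. Put $r=k/(2k+1)$ and write $\mu$ for Lebesgue measure.

For a fixed sample size the problem is well understood. Donoho (1994) found nearly optimal fixed-length intervals, of length of order $n^{-r}$. Low (1997) proved that any sets $C_n$ with coverage $1-\alpha$ over the class satisfy

$$\liminf_n\, n^{r}E_f\,\mu(C_n)>0\tag{2}$$

at every $f$ with $f(x)>0$ and $\|f^{(k)}\|_\infty<M$. Thus extra smoothness is of no help to the rate. Cai and Low (2004) and Armstrong and Kolesár (2018) extended and sharpened this bound.

Low's bound concerns a single density at all large sample sizes, and it applies to arbitrary sets. It is therefore natural to ask whether it can be met by sets that are correct at all sample sizes at once:

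$$\inf_{\mathscr F(k,M)}P_f\big(f(x)\in C_n\text{ for all }n\big)\ge1-\alpha .\tag{3}$$

Following Darling and Robbins (1967), we call such sets a confidence sequence.

Existing theory suggests that the answer is no. The standard construction divides $\alpha$ among geometric blocks of sample sizes; see Howard, Ramdas, McAuliffe and Sekhon (2021). Here it gives length of order $(n^{-1}\log\log n)^r$, in agreement with the law of the iterated logarithm for density estimators [Hall (1981)]. An iterated logarithm was shown to be necessary by Farrell (1964) for exponential families, and by Duchi and Haque (2024) for nonrandom lengths in regular parametric and semiparametric problems. Kirichenko and Grünwald (2020) obtained a similar result for estimating a normal mean, and raised the possibility that nonparametric problems behave differently.

We shall show that the answer is yes at almost every point. Write $\log_p$ for the $p$ times iterated logarithm, and set

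$$A_k=\sup\{g(0):\|g\|_2\le1,\ \|g^{(k)}\|_\infty\le1\},\qquad \ell_n(f,\tau)=2A_kM^{1/(2k+1)}\Big(\frac{2f(x)\tau}{n}\Big)^{r}.\tag{4}$$

For example, $A_1=(3/2)^{1/3}$. For each $x$ we construct sets $C_n^*$ satisfying (3). For *every* $f\in\mathscr F(k,M)$ and almost every $x$,

$$\sup_n\, n^rE_f\,\mu(C_n^*)<\infty\tag{5}$$

and, provided $f(x)>0$,

$$\limsup_n\frac{\mu(C_n^*)}{\ell_n(f,\log_4n)}\le1\qquad\text{almost surely.}\tag{6}$$

The exceptional points affect only the size of the sets and never their coverage. The fourfold logarithm and the constant in (6) are sharp. For any confidence sequence, and at every $f$ and $x$ to which (2) applies,

$$E_f\limsup_n\frac{\mu(C_n)}{\ell_n(f,\log_4n)}\ge1-\alpha .\tag{7}$$

Three features of these statements cannot be changed. At any given point some densities require $\log_2n$. Intervals require $\log_2n$ along sample paths at every density covered by (7). Finally, (5) has no analogue for Hölder classes of noninteger order.

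Section 2 gives two general inequalities, and Section 3 applies them to densities. The sets $C_n^*$ are constructed in Section 4. The letters $c$ and $D$ denote positive constants that may change from line to line.

**2. Lower bounds.** In this section $\mathscr F$ is any family of densities, $T$ is a linear functional, and $C_n$ is a confidence sequence for $Tf$ over $\mathscr F$ with coverage $1-\alpha$, where $0<\alpha<1$. The indicator of $t\in C_n$ is assumed jointly measurable in $t$ and the data, and auxiliary randomization is allowed. Replacing $C_n$ by $C_1\cap\cdots\cap C_n$ preserves coverage, so in proving lower bounds we assume that the sets decrease.

For densities $p,q$ and $\Gamma\ge1$, let $\Delta_n(p,q,\Gamma)$ be the supremum of $P_p(E)-\Gamma P_q(E)$ over events determined by $n$ observations. For $\Gamma=1$ this is half the $L_1$-distance between the product measures. Any statistic $0\le Z\le1$ based on $n$ observations satisfies

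$$E_pZ\le\Gamma E_qZ+\Delta_n(p,q,\Gamma).\tag{8}$$

Like Pratt (1961), Low (1997) integrates probabilities of covering false values, which he takes along a segment of densities. We replace the segment by a cube whose coordinates become detectable one after another. The idea of accumulating errors over successively harder problems is due to Farrell (1964) and Duchi and Haque (2024).

THEOREM 1. *Suppose that $f_\lambda=f_0+\sum_{i=1}^L\lambda_ig_i\in\mathscr F$ for all $\lambda\in[-1,1]^L$, with $Tg_i\ne0$. Fix $u\in[-1,1]$, and let $\lambda^i$ be $\lambda$ with its $i$th coordinate replaced by $u$. Suppose that $n_0\le\cdots\le n_L$ and that, for all $i$ and $\lambda$,*

$$\Delta_{n_{i-1}}(f_{\lambda^i},f_\lambda,1)\le\delta,\qquad \Delta_{n_i}(f_{\lambda^i},f_\lambda,\Gamma)\le\delta .\tag{9}$$

*Then, with $\pi$ the uniform distribution on the cube,*

$$\frac1L\sum_{i=1}^L\int E_{f_{\lambda^i}}\min\Big\{1,\frac{\mu(C_{n_i})}{2|Tg_i|}\Big\}\,d\pi(\lambda)\ge1-\alpha-2\delta-\frac\Gamma L .\tag{10}$$

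PROOF. For fixed $\lambda$ the events $E_i=\{Tf_\lambda\in C_{n_{i-1}}\setminus C_{n_i}\}$ are disjoint. Coverage at $f_\lambda$ and (9) give

$$P_{f_{\lambda^i}}(Tf_\lambda\in C_{n_i})=P_{f_{\lambda^i}}(Tf_\lambda\in C_{n_{i-1}})-P_{f_{\lambda^i}}(E_i)\ge1-\alpha-2\delta-\Gamma P_{f_\lambda}(E_i).$$

The average over $i$ of the last expression is at least the right side of (10). Now integrate over $\lambda$. As $\lambda_i$ varies with the other coordinates fixed, $f_{\lambda^i}$ does not change, while $Tf_\lambda$ is uniform on an interval of length $2|Tg_i|$. The fraction of this interval lying in $C_{n_i}$ is at most the minimum in (10). □

The next result transfers a bound from a sequence of alternatives to the sample paths of one fixed density.

THEOREM 2. *Let $N_1\le N_2\le\cdots$, and let $0\le Z_j\le1$ be based on the first $N_j$ observations. If $\Delta_{N_{j-1}}(f_j,f,1)\to0$ and $\Delta_{N_j}(f_j,f,j)\to0$, then*

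$$E_f\limsup_jZ_j\ge\liminf_jE_{f_j}Z_j .$$

PROOF. Fix $m$ and put $Y_j=\max_{m\le i\le j}Z_i$. Applying (8) separately to $Y_{j-1}$ and to $Y_j-Y_{j-1}$ yields

$$E_{f_j}Z_j\le E_fY_{j-1}+jE_f(Y_j-Y_{j-1})+o(1).$$

Since $\sum_jE_f(Y_j-Y_{j-1})\le1$, the second term tends to zero along a subsequence. Hence $\liminf E_{f_j}Z_j\le E_f\sup_{i\ge m}Z_i$. Let $m\to\infty$. □

**3. Bounds for density estimation.** Replacing $f(y)$ by $cf(cy)$ multiplies $M$ by $c^{k+1}$, and multiplies both the estimand and $\ell_n$ by $c$. From now on we therefore take $M=1$, and in this section also $x=0$.

Two standard estimates are needed. Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give

$$\max_{i<k}\|g^{(i)}\|_\infty\le D\Big(\sup_y\int_y^{y+1}|g|+\|g^{(k)}\|_\infty\Big).\tag{11}$$

In particular $A_k<\infty$. Next suppose that $|p-q|\le\eta q$ with $\eta\le\frac12$, and put $\chi^2=\chi^2(p,q)=\int(p-q)^2/q$. For $|v|\le\frac12$ we have $(1+v)\log(1+v)\le v+v^2/2+|v|^3$ and $(1+v)\log^2(1+v)\le v^2$. So under $p$ the variable $\log(p/q)$ has mean at most $(\frac12+\eta)\chi^2$ and variance at most $\chi^2$. The inequalities of Pinsker and Chebyshev then give

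$$\Delta_n(p,q,1)\le(n\chi^2)^{1/2},\qquad \Delta_n(p,q,\Gamma)\le\frac{n\chi^2}{\big(\log\Gamma-(\frac12+\eta)n\chi^2\big)_+^2}.\tag{12}$$

To obtain the exact constant, we first clear the $k$th derivative from a neighborhood of the origin.

LEMMA 1. *Suppose that $\|g^{(k)}\|_\infty<b\le1$. There is an $R$ such that, for every $h>0$, some $\tilde g$ has the following properties: $\|\tilde g^{(k)}\|_\infty\le b$; $\tilde g^{(k)}=0$ on $[-h,h]$; and $\tilde g-g$ vanishes outside $[-Rh,Rh]$, has integral zero and is bounded by $(2Rh)^k$.*

PROOF. Take $R>2$. Let $v$ equal $-g^{(k)}$ on $[-h,h]$, a polynomial of degree at most $k$ on $[Rh/2,Rh]$, and zero elsewhere. Choose the polynomial so that the moments of $v$ of orders $0,\ldots,k$ vanish. In the variable $y/(Rh)$ the moments to be cancelled are at most $2/R$ in absolute value. The polynomial is therefore bounded on its interval by $D/R$, with $D$ depending only on $k$. Choose $R$ so that $D/R\le b-\|g^{(k)}\|_\infty$, and let $\tilde g-g$ be the $k$-fold integral of $v$ from $-\infty$. The moments of order less than $k$ give the support condition, and the $k$th gives the zero integral. □

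Given $0<\varepsilon<1$, there is a compactly supported $\psi$ with

$$\|\psi\|_2<1,\quad\|\psi^{(k)}\|_\infty<1,\quad\psi(0)>(1-\varepsilon)A_k,\quad\int\psi=0,\quad\psi^{(k)}=0\text{ near }0 .\tag{13}$$

Indeed, start with a function satisfying the three inequalities. By (11) they survive multiplication by a sufficiently wide smooth cutoff. They also survive the addition of a sufficiently wide and low smooth bump that cancels the integral. Finally apply Lemma 1 with $b<1$ and small $h$.

Now fix $f\in\mathscr F(k,1)$ with $f(0)>0$ and $\|f^{(k)}\|_\infty<1$. Choose $b<1$ exceeding both $\|f^{(k)}\|_\infty$ and $\|\psi^{(k)}\|_\infty$. For $h>0$ and an integer $L$, let $f_0=\tilde f$ be given by Lemma 1, and define

$$h_i=hL^{-i},\qquad g_i(y)=h_i^k\psi(y/h_i),\qquad n_i=\big\lceil2f(0)h_i^{-(2k+1)}\log L\big\rceil .\tag{14}$$

Let $L\to\infty$ and $h\to0$ in any manner. Eventually $g_1^{(k)},\ldots,g_L^{(k)}$ have disjoint supports inside $[-h,h]$, so that $\|f_\lambda^{(k)}\|_\infty\le b$. Moreover $f_\lambda-f$ has integral zero, vanishes outside $[-Rh,Rh]$ and is uniformly $O(h^k)$. Hence $f_\lambda\in\mathscr F(k,1)$ and

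$$\chi^2(f_\lambda,f)\le Dh^{2k+1}.\tag{15}$$

Take $u=0$ in Theorem 1. Uniformly in $i$ and $\lambda$,

$$n_i\chi^2(f_{\lambda^i},f_\lambda)\le(2\|\psi\|_2^2+o(1))\log L,\qquad n_{i-1}\chi^2(f_{\lambda^i},f_\lambda)\le DL^{-(2k+1)}\log L .$$

Choose $\|\psi\|_2^2<\theta<1$. By (12), condition (9) holds with $\Gamma=L^\theta$ and $\delta\to0$. Also $2g_i(0)\ge(1-\varepsilon)\ell_{n_i}(f,\log L)$. Thus there are a $\lambda$ and an $n\in\{n_1,\ldots,n_L\}$ for which

$$E_{f_\lambda}\min\Big\{1,\frac{\mu(C_n)}{\ell_n(f,\log L)}\Big\}\ge(1-\varepsilon)(1-\alpha)-o(1).\tag{16}$$

This calculation leads to the following theorem.

THEOREM 3. *Suppose that $C_n$ satisfies* (3) *with $M=1$ and $x=0$. Let $\mathscr F^\circ$ consist of the densities with $f(0)>0$ and $\|f^{(k)}\|_\infty<1$.*

(a) *For every $f\in\mathscr F^\circ$,*
$$E_f\min\Big\{1,\ \limsup_n\frac{\mu(C_n)}{\ell_n(f,\log_4n)}\Big\}\ge1-\alpha .$$

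(b) *For every $f\in\mathscr F^\circ$, with $P_f$-probability at least $1-\alpha$,*
$$\limsup_n\frac{\operatorname{diam}C_n}{\ell_n(f,\log_2n)}\ge\tfrac12\big(1-\|f^{(k)}\|_\infty\big)^{1/(2k+1)} .$$

(c) *For every $\varepsilon>0$ there is an $f\in\mathscr F^\circ$ with*
$$\limsup_n\frac{E_f\,\mu(C_n)}{\ell_n(f,\log_2n)}\ge1-\alpha-\varepsilon .$$

PROOF. (a) For each large $j$ use (16) with

$$h=1/j!,\qquad L=\big\lfloor\log_2j/(\log_3j)^2\big\rfloor .$$

Call the resulting density $f_j$, let $Z_j$ be the minimum in (16), and let $N_j=n_L$. Since $L^L=(\log j)^{o(1)}$, all the sample sizes in (14) equal $(j!)^{2k+1}(\log j)^{o(1)}$. They therefore satisfy $\log_4n\sim\log_3j\sim\log L$. By (15),

$$N_j\chi^2(f_j,f)\le(\log j)^{o(1)},\qquad N_{j-1}\chi^2(f_j,f)\to0 .$$

In view of (12), Theorem 2 applies. It gives (a) with $(1-\varepsilon)(1-\alpha)$ on the right, and $\varepsilon$ is arbitrary.

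(b) Put $\kappa=1-\|f^{(k)}\|_\infty$ and $h=1/j!$, and now let

$$f_j(y)=f(y)+\kappa h^k\psi(y/h),\qquad N_j=\big\lceil2f(0)\kappa^{-2}h^{-(2k+1)}\log j\big\rceil .$$

For large $j$ we have $f_j\in\mathscr F(k,1)$. Furthermore $N_j\chi^2(f_j,f)\sim2\|\psi\|_2^2\log j$ and $N_{j-1}\chi^2(f_j,f)\to0$. Apply Theorem 2 to the indicators of the events $\{f_j(0)\in C_{N_j}\}$. With probability at least $1-\alpha$ infinitely many of them occur. Since the sets decrease, $f(0)$ then lies in the closure of every $C_n$. Hence, infinitely often,

$$\operatorname{diam}C_{N_j}\ge f_j(0)-f(0)\ge\tfrac12(1-\varepsilon)\kappa^{1/(2k+1)}\ell_{N_j}(f,\log j).$$

Note that $\log j\sim\log_2N_j$, and let $\varepsilon\to0$.

(c) Fix $b_0\in(\|\psi^{(k)}\|_\infty,1)$, and give densities the norm $\|\cdot\|_1+\|\cdot\|_\infty$. Suppose that $f(0)>0$ and $\|f^{(k)}\|_\infty<b_0$. Use (16) with $b<b_0$ and $h=1/L$, so that $\log_2n\le(1+o(1))\log L$. We obtain a density $g$ arbitrarily near $f$, with $\|g^{(k)}\|_\infty<b_0$, and an arbitrarily large $n$ such that

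$$E_g\min\{1,\mu(C_n)/\ell_n(g,\log_2n)\}>1-\alpha-\varepsilon .$$

For this $n$ the inequality, and positivity at $0$, persist on a closed ball about $g$. Repeat the argument starting from $g$. This produces nested closed balls with radii tending to zero, and sample sizes tending to infinity. The centers converge to a density whose $k$th derivative is bounded by $b_0$ and which satisfies all the inequalities. □

**4. Attaining the bounds.** Each confidence set will have two parts. The first is a union of short intervals, and its errors can be charged to the scales at which $f$ is rough near $x$. The second is an ordinary kernel interval. It is needed only when the first part fails, so its level can be set by the amount of roughness instead of by the time elapsed.

We begin by measuring roughness. Let $W$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,k$. By Taylor's formula,

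$$\int Wg-g(0)=\int Qg^{(k)}\tag{17}$$

for a function $Q$ of bounded variation supported on $[-1,1]$. Taking $g(y)=y^k$ shows that $\int Q=0$. For $i,j\ge0$ define

$$m_i=\int W(u)f(x+2^{-i}u)\,du,\qquad b_i=2^{ki}\big(m_i-f(x)\big)=\int Q(u)f^{(k)}(x+2^{-i}u)\,du,$$

$$d_i=2^{ki}(m_i-m_{i+1}),\qquad V_j=V_j(f,x)=1+\sum_{i<j}d_i^2 .$$

Note that $d_i=b_i-2^{-k}b_{i+1}$. By (11) and (17), a constant $B$ depending only on $k$ bounds $f$, its Lipschitz constant and every $|d_i|$. Since $b_i=\sum_{q\ge0}2^{-kq}d_{i+q}$, Minkowski's inequality gives

$$\Big(\sum_{i\le j}b_i^2\Big)^{1/2}\le\sum_{q\ge0}2^{-kq}\big(V_j+(q+1)B^2\big)^{1/2}\le DV_j^{1/2}.\tag{18}$$

The Fourier transform of $Q$ satisfies $|\hat Q(\xi)|\le D\min(|\xi|,|\xi|^{-1})$, so $\sum_i|\hat Q(2^{-i}\xi)|^2$ is bounded. Given an interval $S$, apply Plancherel's theorem to $f^{(k)}$ restricted to $S+[-1,1]$. This bounds $\int_S\sum_ib_i^2\,dx$, and hence

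$$\int_SV_\infty(f,x)\,dx\le D\big(1+\mu(S)\big).\tag{19}$$

This is a classical square function estimate; compare Dorronsoro (1985).

Say that $n$ is in block $j=j(n)$ if $2^{(2k+1)j}\le n<2^{(2k+1)(j+1)}$. Then $2^{-kj}\le2^kn^{-r}$. For $i\le j$ let $\hat m_{i,j}$ be the average of $2^iW(2^i(X_t-x))$ over $t\le2^{(2k+1)j}$. When $i=j-l$, both its variance and its individual summands are bounded by $D2^{-2kj-l}$. Bernstein's inequality gives

$$P_f\big(|\hat m_{j-l,j}-m_{j-l}|>z2^{-kj}\big)\le2\exp(-c2^lz^2),\qquad0<z\le1 .\tag{20}$$

The first part of the confidence set is

$$U_j=\bigcup_{l\ge0:\ 2^l\le j+1}\big[\hat m_{j-l,j}-2^{-kj-l/4},\ \hat m_{j-l,j}+2^{-kj-l/4}\big].$$

Its measure is at most $13\cdot2^{-kj}$. As in Lepski (1990), a geometric range of bandwidths is used, but here none is selected. Write $p_j=P_f(f(x)\notin U_j)$.

LEMMA 2. *For each $\gamma>0$ there is a constant $D_\gamma$, independent of $f$, $x$ and $j$, such that $\sum_{i\le j}p_i^\gamma\le D_\gamma V_j$.*

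PROOF. Call an index $l$ in the union defining $U_j$ good if $|b_{j-l}|\le\frac12\,2^{-(k+1/4)l}$. The bias of $\hat m_{j-l,j}$ is then at most half the radius of its interval, and (20) gives $p_j\le2\exp(-c2^{l/2})$.

If every index is good, the largest gives $p_j\le2\exp(-c\sqrt j)$. Otherwise let $l$ be the first index that is not good. Then $p_j\le D\exp(-c2^{l/2})$, trivially if $l=0$ and by using $l-1$ otherwise. Also $1\le2^{(2k+1/2)l+2}b_{j-l}^2$. In all cases, therefore,

$$p_j^\gamma\le D_\gamma\Big(e^{-c\gamma\sqrt j}+\sum_{l\le j}2^{-l}b_{j-l}^2\Big).$$

Sum these inequalities and use (18). □

Next we estimate $V_j$. For $i<j$ let $\hat d_{i,j}$ be $2^{ki}(\hat m_{i,j}-\hat m_{i+1,j})$ truncated to $[-B,B]$, and put $\hat V_j=1+\sum_{i<j}\hat d_{i,j}^2$. Let $G_j$ be the largest $l\in\{1,\ldots,j\}$ with $|\hat d_{j-l,j}-d_{j-l}|>2^{-l}$, or zero if there is none. The triangle inequality in $\ell_2$, and (20) with $z=\frac12$, give

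$$\big|\hat V_j^{1/2}-V_j^{1/2}\big|\le1+2BG_j^{1/2},\qquad P_f(G_j\ge t)\le D\exp(-c2^t).\tag{21}$$

By the Borel–Cantelli lemma $G_j=O(\log_2j)$ almost surely. Since $j(n)$ has order $\log n$,

$$E_f\hat V_j\le DV_j,\qquad \hat V_{j(n)}=O\big(V_{j(n)}+\log_3n\big)\quad\text{almost surely.}\tag{22}$$

We turn to the second part. Fix $a>0$ and $0<\varepsilon\le1$, and assume for the moment that $f(x)\le a$. Constants may now depend on $a$ and $\varepsilon$ as well as $k$.

There is a bounded, compactly supported kernel $K$ and a number $\beta$ such that

$$\Big|\int Kg-g(0)\Big|\le\beta\|g^{(k)}\|_\infty\ \text{ for all }g,\qquad\|K\|_2+\beta\le A_k+\varepsilon .$$

This is the optimal recovery duality used by Donoho (1994), and it can be checked directly. For smooth, compactly supported $\phi$, the kernel $K=W+(-1)^k\phi^{(k)}$ satisfies (17) with $Q+\phi$ in place of $Q$. By the Hahn–Banach theorem, the infimum over $\phi$ of $\|K\|_2+\|Q+\phi\|_1$ equals the supremum of $\int Wg-\int Qv$ over pairs with $\|g\|_2\le1$, $\|v\|_\infty\le1$ and $(-1)^k\int\phi^{(k)}g=\int\phi v$ for all $\phi$. The last condition says that $v=g^{(k)}$, so the supremum is $A_k$.

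Let $n'$ be the largest integer of the form $\lceil(1+\varepsilon)^q\rceil$, $q=0,1,\ldots$, not exceeding $n$. Then $n'\ge n/(1+\varepsilon)$, and $n'$ takes at most $D$ values in each block. For an integer $\tau\ge1$ put $h=(2a\tau/n')^{1/(2k+1)}$. If $h>1$, let $I_n(\tau)=[0,B]$. Otherwise let $I_n(\tau)$ be the closed interval with endpoints

$$\frac1{n'h}\sum_{t\le n'}K\Big(\frac{X_t-x}h\Big)\ \pm\ (A_k+\varepsilon+D_0h)h^k .\tag{23}$$

In either case its length is at most $D(\tau/n)^r$. The estimator in (23) has bias at most $\beta h^k$, variance at most $\|K\|_2^2(1+Dh)h^{2k}/(2\tau)$, and summands bounded by $Dh^{2k}/\tau$. For a suitable $D_0$, Bernstein's inequality therefore gives $P_f(f(x)\notin I_n(\tau))\le2e^{-\tau}$.

Let $\tau_j^*$ be the least positive integer such that $f(x)\in I_n(\tau)$ for all $\tau\ge\tau_j^*$ and all $n$ in block $j$. Summing over $\tau$ and $n'$ shows that

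$$P_f(\tau_j^*>t)\le De^{-t}.\tag{24}$$

For a constant $H\ge256$ and $n$ in block $j$, define

$$\hat\tau_j=\big\lceil(1+\varepsilon)\log(H\hat V_j)\big\rceil,\qquad C_n(a,\varepsilon,\alpha)=U_j\cup\bigcap_{\tau\ge\hat\tau_j}I_n(\tau).\tag{25}$$

LEMMA 3. *If $H=D\alpha^{-4}$ with $D$ sufficiently large, the sets* (25) *cover $f(x)$ for all $n$ with probability at least $1-\alpha$, whenever $f\in\mathscr F(k,1)$ and $f(x)\le a$.*

PROOF. Put $q_j=P_f(\hat\tau_j<\tau_j^*)$. If $\hat V_j\ge H^{-1/2}V_j$, this event requires $\tau_j^*>(1+\varepsilon)\log(H^{1/2}V_j)$. By (24), that has probability at most $DH^{-1/2}V_j^{-1-\varepsilon}$.

If instead $\hat V_j<H^{-1/2}V_j$, then $V_j>H^{1/2}$ and $V_j^{1/2}>4\hat V_j^{1/2}\ge4$. By (21) this forces $G_j>V_j/(16B^2)$, which has probability at most $DV_j^{-3}\le DH^{-1/2}V_j^{-2}$. Hence $q_j\le DH^{-1/2}V_j^{-1-\varepsilon}$.

An error in block $j$ requires both parts of (25) to fail. The probability of ever making an error is therefore at most

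$$\sum_j\min(p_j,q_j)\le\sum_jp_j^{\varepsilon/4}q_j^{1-\varepsilon/4}\le DH^{-1/4}\sum_jp_j^{\varepsilon/4}V_j^{-1-\varepsilon/2}.$$

By Lemma 2, the terms with $2^s\le V_j<2^{s+1}$ contribute at most $D2^{-s\varepsilon/2}$ to the last sum. The total is thus at most $DH^{-1/4}$. □

It remains to remove $a$ and $\varepsilon$. Let $\bar I_n$ be $I_n(\tau)$ computed with $a=B$, $\varepsilon=1$ and $\tau=\lceil\log(D(j+1)^2/\alpha)\rceil$. By (24), $D$ can be chosen so that its error probabilities, summed over blocks, are at most $\alpha/3$. Enumerate the rational pairs in $(0,\infty)\times(0,1]$ as $(a_s,\varepsilon_s)$, $s\ge1$, and set

$$C_n^*=\bar I_n\cap C_n(B,1,\alpha/3)\cap\bigcap_{s\le n}\Big(C_n(a_s,\varepsilon_s,2^{-s}\alpha/3)\cup(a_s,\infty)\Big).$$

Each $C_n^*$ is a finite union of intervals.

THEOREM 4. *For every $x$ the sets $C_n^*$ satisfy* (3) *with $M=1$. With $j=j(n)$ and $D$ depending only on $k$, the following hold for every $f\in\mathscr F(k,1)$.*

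(a) *For all $n$,*
$$E_f\,\mu(C_n^*)\le D\Big(\frac{\log(2V_j/\alpha)}n\Big)^r,\qquad\operatorname{diam}C_n^*\le D\Big(\frac{\log((j+2)/\alpha)}n\Big)^r .$$

(b) *If $f(x)>0$, then almost surely*
$$\limsup_n\frac{\mu(C_n^*)}{\ell_n\big(f,\log(V_j+\log_3n)\big)}\le1 .$$

(c) *If $f^{(k)}$ satisfies a Hölder condition of some positive order at $x$, then $V_\infty<\infty$ and $E_f\operatorname{diam}C_n^*=O(n^{-r})$.*

*In particular,* (5) *and* (6) *hold wherever $V_\infty(f,x)<\infty$, and hence at almost every $x$.*

PROOF. Coverage follows from Lemma 3, because the set indexed by $s$ covers automatically when $f(x)>a_s$.

(a) For $C_n(B,1,\alpha/3)$ we have $\hat\tau_j\le D\log(2\hat V_j/\alpha)$, and the measure of this set is at most $D(\hat\tau_j/n)^r$. Apply Jensen's inequality and (22). The bound on the diameter comes from $\bar I_n$.

(b) By the Borel–Cantelli lemma, $\bar I_n$ eventually contains $f(x)$, and its length tends to zero. So for any $s$ with $a_s>f(x)$, eventually $C_n^*\subset C_n(a_s,\varepsilon_s,2^{-s}\alpha/3)$. For this set (22) gives

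$$\hat\tau_j\le(1+\varepsilon_s+o(1))\log(V_j+\log_3n).$$

The corresponding bandwidth tends to zero, since $V_j\le1+B^2j$. By (23),

$$\mu(C_n^*)\le Dn^{-r}+2\big(A_k+\varepsilon_s+o(1)\big)\Big(\frac{2a_s(1+\varepsilon_s)^2\log(V_j+\log_3n)}n\Big)^r .$$

The first term is negligible. Now let $a_s\downarrow f(x)$ and $\varepsilon_s\downarrow0$.

(c) Since $\int Q=0$, the Hölder condition gives $b_i=O(2^{-\gamma i})$ for some $\gamma>0$. Thus $V_\infty<\infty$. Consider the two parts of $C_n(B,1,\alpha/3)$. The second is contained in $I_n(\max(\hat\tau_j,\tau_j^*))$. This interval contains $f(x)$ and, by (22) and (24), has expected length $O(n^{-r})$. Every point of $U_j$ is within

$$2^{-kj}+2^{-kj}(j+1)^k\max_l|b_{j-l}|+\sum_l|\hat m_{j-l,j}-m_{j-l}|$$

of $f(x)$, where $2^l\le j+1$. The middle term is $o(2^{-kj})$, and the last has expectation at most $D2^{-kj}\sum_l2^{-l/2}$.

The final assertion follows from (a), (b) and (19). □

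REMARK 1. The factor $1-\alpha$ in (7) cannot be increased. With probability $\alpha'<\alpha$ report the empty set forever, and otherwise use $C_n^*$ with error probability $\alpha-\alpha'$. Where $V_\infty<\infty$, the left side of (7) is then at most $1-\alpha'$. Its infimum over all confidence sequences is therefore exactly $1-\alpha$. No sharpness is claimed for the constant $D$ in Theorem 4(a).

REMARK 2. Low's conclusion that smoothness cannot improve on the minimax rate does not carry over to confidence sequences, even for intervals. The convex hulls of the $C_n^*$ always have length $O((n^{-1}\log_2n)^r)$, and by Theorem 3(c) no smaller order can hold throughout the class. Yet their expected length is $O(n^{-r})$ at every slightly smoother density, and by (2) this is the whole of the possible gain. The phenomenon is related to the superefficiency of nonparametric estimators at fixed functions, studied by Brown, Low and Zhao (1997).

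REMARK 3. It matters that the order of smoothness is an integer. Let $s=k+\gamma$ with $0<\gamma<1$, and let $\mathscr H$ consist of the densities whose $k$th derivative is Hölder of order $\gamma$ with constant one. For each $x\in[0,1]$ let $C_n(x)$ be a confidence sequence over $\mathscr H$, jointly measurable in $x$. Then for some $f\in\mathscr H$,

$$\limsup_n\,(n/\log_2n)^{s/(2s+1)}E_f\,\mu(C_n(x))>0$$

on a set of $x$ of positive measure.

To prove this, take a smooth $\psi$ supported on $[0,1]$, nonzero almost everywhere there, with integral zero. Let $f_0$ be a smooth positive density with Hölder constant less than one. With $h_i=1/i!$ and independent $\lambda_{im}$ uniform on $[-1,1]$, put

$$f(y)=f_0(y)+\kappa\sum_{i\ge1}\sum_{0\le m<i!}\lambda_{im}h_i^s\psi(y/h_i-m).$$

Over a distance $t$, the $k$th derivative of the $i$th inner sum changes by at most $D\min(h_i^\gamma,th_i^{\gamma-1})$. Because $0<\gamma<1$, these bounds add to at most $Dt^\gamma$. So for small $\kappa$ we have $f\in\mathscr H$ and $f\ge f_0/2$.

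Set $n_i=\lceil h_i^{-(2s+1)}\log i\rceil$. For almost every $x$, apply Theorem 1 to the bumps containing $x$ at the levels $L<i\le2L$, holding the other coefficients fixed. For small $\kappa$, (12) verifies (9) with $\Gamma=L^{1/2}$ and $\delta\to0$, uniformly in $u$, $x$ and those coefficients. Average (10) over all three, with $u$ uniform. The fractional part of $x/h_i$ is uniform on $[0,1]$, so for a sufficiently small $c$,

$$\limsup_i\,E_\lambda\int_0^1E_f\min\Big\{1,\frac{\mu(C_{n_i}(x))}{ch_i^s}\Big\}\,dx\ge\frac{1-\alpha}2 .$$

Since $h_i^s\sim(n_i^{-1}\log_2n_i)^{s/(2s+1)}$, the claim follows from the reverse Fatou lemma applied to the integrals over $\lambda$ and $x$.

## REFERENCES

ARMSTRONG, T. B. and KOLESÁR, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

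CAI, T. T. and LOW, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* **32** 1805–1840.

DARLING, D. A. and ROBBINS, H. (1967). Confidence sequences for mean, variance, and median. *Proc. Nat. Acad. Sci. U.S.A.* **58** 66–68.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DORRONSORO, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* **95** 21–31.

DUCHI, J. and HAQUE, S. (2024). An information-theoretic lower bound in time-uniform estimation. *Proc. Mach. Learn. Res.* **247**. arXiv:2402.08794.

FARRELL, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.

HALL, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. Verw. Gebiete* **56** 47–61.

HOWARD, S. R., RAMDAS, A., McAULIFFE, J. and SEKHON, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* **49** 1055–1080.

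KIRICHENKO, A. and GRÜNWALD, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LOW, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

PRATT, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* **56** 549–567.
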